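\documentclass{article}
\usepackage{amsmath, amsthm, amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of the closed form solution in a stochastic production planning problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A production planning model with $N\geq 1$ goods and quadratic costs was
reduced in \cite{CCP} to the equation $\Delta u=\sigma^{-4}|x|^{2}u$ in a
ball. The main theorem of that paper concerns the radial solution with a
prescribed positive value at the center: it exists, is unique, is increasing
and convex, has an explicit series, and obeys exponential bounds together with
its derivative. We give a short proof of the whole theorem. The solution is
written as an exponential series whose terms carry weights in $(0,1]$.
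Convergence, regularity, monotonicity, convexity and both bounds follow at once
from this form. One identity verifies the equation, and a second one gives
uniqueness.
\end{abstract}

\section{Introduction}

Stochastic control has long been used to balance the cost of production
against the cost of inventory. The paper \cite{BS} treats one good with a
noisy inventory, and \cite{FSS} lets the demand follow a Markov chain. Models
with several goods, which lead to elliptic partial differential equations,
appear in \cite{C18} and \cite{CP}. Canepa, Covei and Pirvu \cite{CCP} found
such a model whose Hamilton--Jacobi--Bellman (HJB) equation can be solved
explicitly. Their main result is Theorem \ref{main} below.

The proof in \cite{CCP} applies successive approximations to an integral
equation. It estimates the differences of the iterates and of their
derivatives, passes to the limit in both sequences, and then computes the
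iterates. Convexity is taken from \cite{C18}, and for uniqueness the reader is
sent to a remark on scaling. Two later papers of Covei allow more general
inventory costs. In \cite[Theorem 3.1]{C25}, existence and uniqueness rest on a
Picard--Lindel\"{o}f theorem adapted to the singular point $r=0$, and convexity
on an integral estimate. The work closest to ours is \cite{C26}. It obtains the
solution by Frobenius theory and continuation, and treats convexity separately.
For quadratic costs it then identifies the series by substituting it into the
equation \cite[Theorem 8.5]{C26}.

In this paper the series is the starting point, and the exponent of the desired
bound is taken as its variable. The only estimate left to make is that each
ratio $(N+2)/(N+4j-2)$, $j\geq 1$, lies in $(0,1]$. No integral equation,
iteration, or existence and uniqueness theorem for differential equations is
used, and convexity needs no argument of its own. The individual devices are
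not new. Substitution of a series is the method of Frobenius, used for this
equation in \cite{C26}. Termwise comparison with the exponential is classical
for Bessel functions \cite[\S 2.11]{W}. The uniqueness step is Abel's identity
for the Wronskian. Our contribution is to arrange them into a complete proof
of less than a page. It relies on the explicit form of the cost, and does not
cover the general costs of \cite{C25,C26}.

The paper is arranged as follows. Section \ref{sec2} recalls the model. Section
\ref{sec3} states the theorem and applies it to the production rate. Section
\ref{sec4} carries the argument over to even powers of $|x|$. The proof of the
theorem is in the appendix, which can be read directly after Subsection
\ref{ms}.

\section{The model \label{sec2}}

We recall the setting of \cite{CCP}, which serves here only as motivation. Fix
an integer $N\geq 1$ and real numbers $\sigma \neq 0$ and $R>0$. A factory
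chooses production rates $p(t)\in \mathbb{R}^{N}$ for $N$ goods and holds
inventories $y(t)\in \mathbb{R}^{N}$. Both are measured from reference levels,
and the demand is normalized to zero. With $w$ an $N$-dimensional Brownian
motion, the inventories follow
\begin{equation*}
dy(t)=p(t)\,dt+\sigma \,dw(t),\qquad y(0)=x,
\end{equation*}
up to the first time $\tau$ at which $|y(t)|\geq R$.

\subsection{The Objective}

The factory seeks the least expected quadratic cost, so its value function is
\begin{equation*}
z(x)=\inf_{p}E\int_{0}^{\tau }\left( |p(t)|^{2}+|y(t)|^{2}\right) dt.
\end{equation*}

\section{The Methodology \label{sec3}}

The associated HJB equation is
\begin{equation*}
\frac{\sigma ^{2}}{2}\Delta z+|x|^{2}+\inf_{p\in \mathbb{R}^{N}}\{p\cdot
\nabla z+|p|^{2}\}=0,
\end{equation*}
with the infimum attained at $p=-\frac{1}{2}\nabla z$. As in \cite{CCP}, the
substitution $z=-2\sigma ^{2}\ln u$ makes the equation linear, and the
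minimizer becomes $\sigma ^{2}\nabla u/u$.

\subsection{The Equation of Value Function \label{ms}}

Let $B_{R}=\{x\in \mathbb{R}^{N}:|x|<R\}$. The linear problem is
\begin{equation}
\Delta u=\frac{|x|^{2}}{\sigma ^{4}}\,u\quad \text{in }B_{R},\qquad
u(0)=\alpha .  \label{master}
\end{equation}
A \emph{radial solution} is a function $u\in C^{2}[0,R]$ such that $x\mapsto
u(|x|)$ is a classical solution of (\ref{master}). The following is
\cite[Theorem 3.1]{CCP}.

\begin{theorem}
\label{main} Let $N\geq 1$, $\sigma \neq 0$, $R>0$ and $\alpha >0$. Problem
(\ref{master}) has exactly one radial solution $u_{\alpha }\in C^{2}[0,R]$. It
is positive, strictly increasing and convex, and $u_{\alpha }^{\prime }(0)=0$.
For every $r\in [0,R]$,
\begin{align}
u_{\alpha }(r)& =\alpha \left( 1+\sum_{j=1}^{\infty }\frac{1}{j!\,(N+2)(N+6)
\cdots (N+4j-2)}\left( \frac{r^{2}}{2\sigma ^{2}}\right) ^{2j}\right) ,
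\label{series} \\
u_{\alpha }^{\prime }(r)& =\alpha \sum_{j=1}^{\infty }\frac{4jr}{2\sigma
^{2}j!\,(N+2)(N+6)\cdots (N+4j-2)}\left( \frac{r^{2}}{2\sigma ^{2}}\right)
^{2j-1},  \label{dseries}
\end{align}
and
\begin{equation}
u_{\alpha }(r)\leq \alpha \,e^{\frac{r^{4}}{4\sigma ^{4}(N+2)}},\qquad
u_{\alpha }^{\prime }(r)\leq \frac{\alpha r^{3}}{\sigma ^{4}(N+2)}\,
e^{\frac{r^{4}}{4\sigma ^{4}(N+2)}}.  \label{bounds}
\end{equation}
\end{theorem}

\noindent The proof is given in the appendix. It also shows that the series
(\ref{series}) solves the equation in all of $\mathbb{R}^{N}$.

\begin{remark}
\label{origin} Every radial solution satisfies $u^{\prime }(0)=0$, because its
restriction to a line through the origin is even and differentiable. This
matters when $N=1$: the ordinary differential equation on $[0,R]$ and the value
$u(0)$ would not, on their own, determine $u$.
\end{remark}

\subsection{Optimal Control}

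For $u=u_{\alpha }$ the feedback $\sigma ^{2}\nabla u/u$ equals $\rho (|x|)\,x$,
where
\begin{equation*}
\rho (r)=\sigma ^{2}\frac{u_{\alpha }^{\prime }(r)}{r\,u_{\alpha }(r)},\qquad
r>0,
\end{equation*}
is called the production rate in \cite{CCP}. By (\ref{series}) and
(\ref{dseries}) it is a quotient of two everywhere convergent series, and it
depends on neither $\alpha$ nor $R$. For completeness we also recover
\cite[Lemmas 3.4 and 3.5]{CCP}, which are not needed for Theorem \ref{main}.
The argument is a standard one for Riccati equations; compare \cite{RS} and
\cite[Proposition 4.2]{C26}.

\begin{lemma}
The function $\rho$ is strictly increasing on $(0,\infty )$, with limit $0$ at
the origin and limit $1$ at infinity.
\end{lemma}

\begin{proof}
By (\ref{series}) and (\ref{dseries}), $\rho (r)=r^{2}g(r)$ with $g$ smooth and
positive on $[0,\infty )$. Hence $\rho >0$, $\rho (0+)=0$, and $\rho ^{\prime
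}(r)>0$ for small $r>0$. The radial equation $u_{\alpha }^{\prime \prime
}+\frac{N-1}{r}u_{\alpha }^{\prime }=\sigma ^{-4}r^{2}u_{\alpha }$ gives
\begin{equation*}
h(r):=\frac{\sigma ^{2}}{r}\rho ^{\prime }(r)=1-\rho (r)^{2}-\frac{N\sigma
^{2}}{r^{2}}\rho (r).
\end{equation*}
Suppose that $h$ has a first positive zero $r_{0}$. Then $h^{\prime
}(r_{0})\leq 0$. But $\rho ^{\prime }(r_{0})=0$, so differentiating the right
side gives $h^{\prime }(r_{0})=2N\sigma ^{2}\rho (r_{0})/r_{0}^{3}>0$, a
contradiction. Thus $h>0$ on $(0,\infty )$, which implies both $\rho ^{\prime
}>0$ and $\rho <1$. If $\rho$ had a limit $l<1$ at infinity, then $h\rightarrow
1-l^{2}>0$ and $\rho ^{\prime }\rightarrow \infty$, contradicting $\rho <1$.
\end{proof}

\section{Other Applications \label{sec4}}

Let $m\geq 0$ be an even integer. An inventory cost $|y|^{m}$ leads to the
equation $\Delta u=\sigma ^{-4}|x|^{m}u$. In the appendix, replace
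(\ref{weights}) by
\begin{equation*}
s=\frac{r^{m+2}}{(m+2)\sigma ^{4}(N+m)},\qquad c_{0}=1,\qquad
c_{j}=\frac{N+m}{N+(m+2)j-2}\,c_{j-1}.
\end{equation*}
Again $0<c_{j}\leq 1$, and the first and last members of (\ref{shift}) remain
equal once $r^{2}$ is replaced by $r^{m}$. The same three steps therefore show
that (\ref{def}) is the only radial solution with $u(0)=\alpha >0$. It is
positive, increasing and convex, and it satisfies $u\leq \alpha e^{s}$ and
$u^{\prime }\leq \alpha s^{\prime }e^{s}$.

\section{Appendix}

\subsection{Proof of Theorem \protect\ref{main}}

Primes denote derivatives in $r$. Put
\begin{equation}
s=\frac{r^{4}}{4\sigma ^{4}(N+2)},\qquad c_{0}=1,\qquad
c_{j}=\frac{N+2}{N+4j-2}\,c_{j-1}\quad (j\geq 1),  \label{weights}
\end{equation}
so that $0<c_{j}\leq 1$ for all $j$, and define
\begin{equation}
u(r)=\alpha \sum_{j=0}^{\infty }c_{j}\frac{s^{j}}{j!}.  \label{def}
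\end{equation}

\medskip \noindent \emph{The function $u$ has the stated properties.} As a
power series in $r$, it has coefficients between $0$ and those of $\alpha
e^{s}$. It therefore converges everywhere, may be differentiated term by term,
and satisfies $u\leq \alpha e^{s}$ and $u^{\prime }\leq (\alpha e^{s})^{\prime
}$ for $r\geq 0$. These are the bounds (\ref{bounds}). The constant term is
$\alpha$, and the other terms are positive multiples of $r^{4},r^{8},\ldots$
Hence $u(0)=\alpha$, $u^{\prime }(0)=0$, and $u$, $u^{\prime }$, $u^{\prime
\prime }$ are positive for $r>0$. Cancelling $(N+2)^{j}$ in $c_{j}s^{j}$ gives
(\ref{series}), whose derivative is (\ref{dseries}).

\medskip \noindent \emph{It is a solution.} For $r>0$ the Laplacian acts on
radial functions as $Lf=f^{\prime \prime }+\frac{N-1}{r}f^{\prime }$. Since
$Lr^{4j}=4j(N+4j-2)r^{4j-2}$, the definitions (\ref{weights}) give
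\begin{equation}
L\left( c_{j}\frac{s^{j}}{j!}\right) =\frac{4s}{r^{2}}\,(N+4j-2)\,c_{j}\,
\frac{s^{j-1}}{(j-1)!}=\frac{r^{2}}{\sigma ^{4}}\,c_{j-1}\frac{s^{j-1}}{(j-1)!}
\label{shift}
\end{equation}
for $j\geq 1$. Summing over $j$, we get $Lu=\sigma ^{-4}r^{2}u$. As an entire
function of the polynomial $|x|^{4}$, the function $u(|x|)$ is smooth on
$\mathbb{R}^{N}$, so the equation in (\ref{master}) also holds at $x=0$ by
continuity.

\medskip \noindent \emph{It is the only one.} If $v$ is any radial solution,
then on $(0,R)$
\begin{equation*}
\left[ r^{N-1}(uv^{\prime }-u^{\prime }v)\right] ^{\prime
}=r^{N-1}(u\,Lv-v\,Lu)=0.
\end{equation*}
The bracket tends to $0$ as $r\rightarrow 0$, because $u^{\prime
}(0)=v^{\prime }(0)=0$ (Remark \ref{origin}). So it vanishes identically, and
since $u>0$ this means $(v/u)^{\prime }=0$. From $v(0)=u(0)$ we conclude that
$v=u$ on $[0,R]$. \qed

\end{document}
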